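# Limits of Rank Sum Repeatability Tests under Mean Shift Batch Effects in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank sums have been recommended, on the evidence of univariate simulations, for testing data repeatability when sessions differ by a mean shift. We determine how far this robustness extends for two sessions, Euclidean distance, and Gaussian random effects with nonsingular noise.

Let $\Sigma_\mu\neq0$ be the subject covariance and $T$ the total covariance. We show that the one-sided rank sum permutation test is consistent under every fixed shift if and only if $T\Sigma_\mu+\Sigma_\mu T\preceq 2\operatorname{tr}(\Sigma_\mu)T$. Otherwise some shifts drive its power to zero. This can happen even when every linear feature has intraclass correlation above $0.99$. The proof rests on a sharp inequality between the mean and the median of a Gaussian quadratic polynomial.

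For isotropic covariances in dimension at least two, we find the smallest intraclass correlation detectable from the within-row ranks of the inter-session distance matrix, up to a logarithmic factor, for every sample size, dimension and shift. Rank sums attain it. With $n$ subjects and fixed isotropic covariances, the largest tolerable shift is of order $n^2$ up to a logarithm. In dimension one it is of order $\sqrt{\log n}$.

## 1 Introduction

A measurement is *repeatable* when replicates from one subject resemble each other more than they resemble measurements from other subjects. Replicates are usually collected in separate sessions, so a change of scanner, site or reagent can displace all measurements of a session together. Such *mean shift batch effects* are common in imaging and genomics [8]. A test of repeatability should continue to work in their presence.

Wang et al. [14] compared the main repeatability measures: the intraclass correlation coefficient (ICC), its multivariate version I2C2 [12], fingerprinting [5], rank sums [1], and discriminability [4]. They favored discriminability, with one exception. In univariate simulations with mean shifts, rank sums had the higher power. They attributed this to the fact that rank sums compare only distances between sessions. They did not bound the shifts that can be tolerated, and we know of no later work that does.

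In this manuscript, we ask whether a shift can defeat the rank sum test, how large a shift the test survives, and whether a better use of the same ranks would survive more. We work throughout with two sessions, Euclidean distance, and the Gaussian model of [14].

The first question has an exact answer. A single matrix inequality decides whether the test is consistent under every fixed shift. When it fails, there are shifts under which subjects are more often farther from their own replicates than from those of others. For the other two questions we prove upper and lower bounds that agree up to a logarithm. In the isotropic multivariate model, shifts of up to $n$ standard deviations per coordinate do not affect the detection rate. Larger shifts do, and no test based on the same ranks avoids the loss. The univariate model, in which robustness was first observed, tolerates far smaller shifts.

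The first result needs the following fact: the median of a Gaussian quadratic polynomial lies below its mean by at most the largest positive eigenvalue of its quadratic part. The concave case follows from Kwapień [10], and the noncentral chi-square case appears in Robert [11]. We are not aware of the general statement. We reduce it to those two cases by a variational argument modeled on those of Bock et al. [3] and Székely and Bakirov [13] for nonnegative central forms. Our power bounds use the two-moment method for permutation tests [9]. Bleakley and Ramdas [2] study a related question, namely when classification from one example per class beats chance.

## 2 Review of Rank Sums and Batch Effects

### 2.1 MANOVA Model with a Mean Shift

Each of $n\ge2$ subjects is measured twice in $\mathbb R^l$:

$$
x_{i1}=\mu+\mu_i+e_{i1},\qquad x_{i2}=\mu+\mu_i+e_{i2}+b. \tag{1}
$$

The variables $\mu_i\sim N(0,\Sigma_\mu)$ and $e_{it}\sim N(0,\Sigma)$ are all independent, and $\Sigma$ is positive definite. The vector $b$ is the batch effect. We write

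$$
T=\Sigma_\mu+\Sigma,\qquad B=\|b\|,\qquad x_i=x_{i1}-\mu,\qquad y_i=x_{i2}-\mu-b .
$$

The null hypothesis of no repeatability is $\Sigma_\mu=0$. We call the model *isotropic* if $\Sigma_\mu=\lambda I$ and $\Sigma=(1-\lambda)I$, so that $\lambda\in[0,1)$ is the ICC of every coordinate.

### 2.2 Rank Sums

Let $r_{ij}$ be the rank of $\|x_{i1}-x_{j2}\|$ among $\|x_{i1}-x_{12}\|,\dots,\|x_{i1}-x_{n2}\|$, with rank $1$ for the smallest. Ties have probability zero. The rank sum is $R_n=\sum_i r_{ii}$. The associated estimator of [14] is $\hat D_{rs}=(n^2-R_n)/\{n(n-1)\}$, and its mean is

$$
D_{rs}(b)=P\big(\|x_1-y_1-b\|<\|x_1-y_2-b\|\big).
$$

Thus $D_{rs}(0)$ is the population discriminability. Under the null, $D_{rs}(b)=1/2$ for every $b$.

Fix $\alpha\in(0,1)$. The *rank sum test* rejects if at most a fraction $\alpha$ of the permutations $\pi$ satisfy $\sum_i r_{i\pi(i)}\le R_n$. It has level $\alpha$ for every $b$. We call it *consistent* if its power tends to one as $n\to\infty$.

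A *row rank test* is any test, possibly randomized, that depends on the data only through the matrix $(r_{ij})$. Rank sum and fingerprinting tests are examples. In our lower bounds, the test may be designed with knowledge of $b$ and of the covariances.

## 3 Rank Sums as a Repeatability Measure under Mean Shifts

### 3.1 Reduction to a Quadratic Polynomial

Put $U=(y_1-y_2)/\sqrt2$ and $V=(2x_1-y_1-y_2)/\sqrt2$. Then

$$
\|x_1-y_2-b\|^2-\|x_1-y_1-b\|^2=2\,U^\top(V-\sqrt2\,b).
$$

We have $\operatorname{Cov}(U)=T$ and $\operatorname{Cov}(V,U)=\Sigma_\mu$. Hence $W=V-\Sigma_\mu T^{-1}U$ is centered Gaussian and independent of $U$. It is nonsingular because $(x_1,y_1,y_2)$ is. Writing $U=T^{1/2}Z$ with $Z\sim N(0,I)$ gives

$$
D_{rs}(b)=E\,\psi\big(T^{1/2}(W-\sqrt2\,b)\big),\qquad \psi(w)=P(Z^\top AZ+w^\top Z>0), \tag{2}
$$

where

$$
A=\tfrac12\big(T^{1/2}\Sigma_\mu T^{-1/2}+T^{-1/2}\Sigma_\mu T^{1/2}\big).
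$$

The polynomial in (2) has mean $\operatorname{tr}A=\operatorname{tr}\Sigma_\mu$, whatever the shift. Whether $\psi$ exceeds $1/2$ depends instead on its median. The following lemma, proved in Appendix A, bounds the gap between the two.

**Lemma 1 (Mean and Median of a Gaussian Quadratic Polynomial).** *Let $Z\sim N(0,I_l)$ and $Q=Z^\top AZ+w^\top Z$, where $w\in\mathbb R^l$ and $A$ is any symmetric matrix with $A\preceq aI$, $a>0$. Then*

$$
P(Q\ge EQ-a)\ge\tfrac12 .
$$

*The statement is false if $EQ-a$ is replaced by $EQ-ca$ for any constant $c<1$.*

### 3.2 Criterion for Robustness against All Shifts

For a unit vector $u$, define

$$
\kappa(u)=\operatorname{tr}\Sigma_\mu-\frac{u^\top T\Sigma_\mu u}{u^\top Tu}.
$$

**Theorem 1 (Exact Criterion).** *Assume Model (1) with $\Sigma_\mu\ne0$. For every unit vector $u$,*

$$
\lim_{B\to\infty}B\Big(D_{rs}(Bu)-\frac12\Big)=\frac{\kappa(u)}{2\sqrt{\pi\,u^\top Tu}}. \tag{3}
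$$

*Moreover, the following are equivalent.*

1. *$D_{rs}(b)>1/2$ for every $b$.*
2. *The rank sum test is consistent for every fixed $b$.*
3. *$\kappa(u)\ge0$ for every unit vector $u$; that is,*

$$
T\Sigma_\mu+\Sigma_\mu T\preceq2\operatorname{tr}(\Sigma_\mu)\,T. \tag{4}
$$

*If (4) fails, there is a nonempty open set of shifts for which $D_{rs}(b)<1/2$ and the power of the test tends to zero.*

The proof is in Appendix B. Necessity of (4) comes from the limit (3). Sufficiency concerns shifts of all sizes, and this is where Lemma 1 is used.

By (3), $\hat D_{rs}$ is never robust as an *estimator*: large shifts send its mean to the null value $1/2$. The test can survive because the permutation distribution contracts as well.

## 4 Permutation Tests under Growing Mean Shifts

### 4.1 Detection Boundary

In the isotropic model, put

$$
\theta=\lambda\sqrt l,\qquad \beta=\max\Big(1,\frac{B}{\sqrt l}\Big),\qquad 
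M=\min\Big(n\theta^2,\ \frac{n^2\theta^2}{\beta},\ \frac{n^2\theta}{\beta}\Big).
$$

Here $B/\sqrt l$ is the root mean square shift per coordinate, in standard deviations.

**Theorem 2 (Near Optimality among Row Rank Tests).** *There is a universal constant $C$ such that the following hold in the isotropic model, for all $n\ge2$, $l\ge2$, $b\in\mathbb R^l$ and $\lambda\in(0,1)$.*

*(a) The rank sum test has power at least $1-\dfrac C\alpha\Big(\dfrac1M+\dfrac1n\Big)$.*

*(b) For every row rank test, the rejection probabilities at ICC $\lambda$ and at ICC $0$ differ by at most $C\big(\sqrt{M\log n}+1/n\big)$.*

Part (a) is proved in Appendix C and part (b) in Appendix D. Solving $M=1$ for $\lambda$ gives the boundary $\lambda_*$:

| Shift per coordinate | $\beta\le n$ | $n\le\beta\le n^2$ | $\beta\ge n^2$ |
|---|---|---|---|
| $\lambda_*$ | $\dfrac1{\sqrt{nl}}$ | $\dfrac{\sqrt\beta}{n\sqrt l}$ | $\dfrac{\beta}{n^2\sqrt l}$ |

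Let $n\to\infty$, with all other parameters free to vary. The rank sum test is consistent if $\lambda/\lambda_*\to\infty$. No row rank test has power asymptotically above its size if $\lambda\log n/\lambda_*\to0$. In the first regime, the rate $1/\sqrt{nl}$ cannot be improved even with the raw data and a known shift; see (11).

### 4.2 Largest Tolerable Shift

We now fix the covariances and let only the shift grow.

**Theorem 3 (Multivariate and Univariate Breakdown).** *Assume Model (1) with $l$, $\Sigma$ and $\Sigma_\mu\neq0$ fixed, and $b=B_nu$ for a fixed unit vector $u$.*

*(a) Let $l\ge2$, $B_n\to\infty$ and $B_n=o(n^2)$. The power of the rank sum test tends to one if $\kappa(u)>0$, and to zero if $\kappa(u)<0$. If also $B_n/\sqrt{\log n}\to\infty$, the same holds for the permutation test based on the sample discriminability $\hat D$ of [14].*

*(b) Let $l=1$, $T=1$ and $\Sigma_\mu=\lambda$. The rank sum test is consistent if*

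$$
\limsup_{n\to\infty}\frac{B_n^2}{\log n}<\frac{11(3-2\lambda)}{10+8\lambda}.
$$

*(c) Suppose that $l\ge2$ and $B_n/(n^2\log n)\to\infty$, or that $l=1$, $T=1$ and $B_n^2\ge8\log n$. Then the power of every level $\alpha$ row rank test is at most $\alpha+o(1)$.*

The proof is in Appendix E. In the isotropic model, $\kappa(u)=(l-1)\lambda$. Adding a second coordinate therefore raises the tolerable shift from order $\sqrt{\log n}$ to order $n^2$, up to a logarithm.

## 5 Examples

The following are analytic calculations, not simulations.

### 5.1 Univariate ANOVA

The batch experiment of [14] has subject variance $5$, noise variance $3$, and $n\le40$. Its first and last batches differ by a shift of $15$. In standard units, $\lambda=5/8$ and $B=15/\sqrt8$.

By (7) and (8) below, $\hat D_{rs}$ equals $1/2$ exactly unless $2x_i-y_i-y_k>2B$ for some $i\ne k$. The left side has variance $7/2$, so each such event has probability below $10^{-8}$. For this pair of batches, $\hat D_{rs}=1/2$ with probability above $0.9999$.

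### 5.2 MANOVA Models That Satisfy the Criterion

Condition (4) is equivalent to $A\preceq(\operatorname{tr}A)I$; see (6). It holds when $\Sigma_\mu$ and $\Sigma$ commute, since then $A=\Sigma_\mu$. This covers the covariances in the Gaussian MANOVA simulations of [14].

It also holds when $\operatorname{tr}\Sigma_\mu\ge(\|\Sigma_\mu\|\,\|T\|)^{1/2}$ in operator norm. Indeed, $\|\Sigma_\mu^{1/2}T^{-1/2}\|\le1$ gives $\|A\|\le(\|\Sigma_\mu\|\,\|T\|)^{1/2}$.

### 5.3 MANOVA Models That Violate the Criterion

A subject effect of rank one, $\Sigma_\mu=vv^\top$, violates (4) unless $v$ is an eigenvector of $\Sigma$. If it is not, choose $z\perp v$ with $v^\top\Sigma z<0$. For $u=v+tz$ and small $t>0$,

$$
u^\top T\{\operatorname{tr}(\Sigma_\mu)I-\Sigma_\mu\}u=t\|v\|^2\,(v^\top\Sigma z+t\,z^\top Tz)<0 .
$$

High repeatability does not imply the criterion. For $0<\varepsilon\le1$ and $d=\varepsilon/8$, let

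$$
\Sigma_\mu=\begin{pmatrix}1&0\\0&d^2\end{pmatrix},\qquad 
\Sigma=\varepsilon\begin{pmatrix}1&d/2\\d/2&d^2\end{pmatrix},\qquad 
u=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix}.
$$

Since $\Sigma\preceq\frac32\varepsilon\Sigma_\mu$, the I2C2 and the ICC of every linear feature are at least $1/(1+\frac32\varepsilon)$. This exceeds $0.99$ when $\varepsilon=0.005$. However,

$$
(u^\top Tu)\,\kappa(u)=d^2(\varepsilon-1-2d^2)<0 .
$$

Every sufficiently large fixed shift along $u$ therefore drives the power to zero as $n\to\infty$.

## 6 Discussion

The main contribution of this manuscript is to delimit, in the Gaussian model, the robustness observed in [14]. Consistency under all fixed shifts holds exactly under (4). In the isotropic multivariate model, no other use of the row ranks improves the detection rate by more than a logarithm. Theorem 3(a) also shows that, over a wide range of large multivariate shifts, the discriminability test and the rank sum test have the same limiting power.

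The losses come from ranking before correcting. Subtracting each session's sample mean removes $b$ exactly. It also preserves the level of the permutation test, because it commutes with relabeling. When the raw measurements are available, we recommend centering before computing either statistic.

Several limitations remain. The lower bounds concern row rank tests only, and other blocks of the combined distance matrix carry further information. We have not closed the logarithmic gaps, nor the gap between the univariate constants in Theorem 3. Non-Gaussian effects, other distances, and more than two sessions are not treated.

## Appendix A: Mean and Median of Gaussian Quadratic Polynomials

We use two published facts.

- If $f$ is convex and $f(Z)$ is integrable, then $P\{f(Z)\le Ef(Z)\}\ge1/2$ [10].
- A central or noncentral chi-square density with at least two degrees of freedom is log-concave [6].

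**Proof of Lemma 1.** Rescale so that $a=1$, and diagonalize $A$. Then $Q-EQ$ has the law of

$$
X=\sum_{j=1}^l\big\{a_j(Z_j^2-1)+2\sqrt{s_j}\,Z_j\big\},\qquad a_j\le1,\quad s_j\ge0 .
$$

We must show that $P(X<-1)\le1/2$. Call $j$ *active* if $(a_j,s_j)\ne(0,0)$.

*Step 1: two special cases.* If all $a_j\le0$, then $-X$ is convex in $Z$, so $P(X<0)\le1/2$.

Suppose next that there are $k$ active indices, all with $a_j=c\in(0,1]$. Then $X=c\{\chi_k^2(\nu)-k-\nu\}$, with noncentrality $\nu=\sum_j s_j/c^2$. It suffices to have

$$
P\{\chi^2_k(\nu)\ge\nu+k-1\}\ge\tfrac12. \tag{5}
$$

This is known [11], and we include a short proof. For $k=1$ the event contains $\{Z_1\ge0\}$. For $k\ge2$ and $\nu>0$, let $\rho_t$ be the norm of a $k$-dimensional Brownian motion started at distance $\sqrt\nu$ from the origin. Then

$$
d\rho_t=d\omega_t+\frac{k-1}{2\rho_t}\,dt
$$

for a scalar Brownian motion $\omega$. With $m_t=\{\nu+(k-1)t\}^{1/2}$,

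$$
d\{m_t(\rho_t-m_t)\}=m_t\,d\omega_t+\frac{k-1}2\Big(\frac{m_t}{\rho_t}+\frac{\rho_t}{m_t}-2\Big)dt .
$$

The drift is nonnegative. Hence $m_1(\rho_1-m_1)\ge\int_0^1m_t\,d\omega_t$, which is a centered normal variable. This proves (5), and the case $\nu=0$ follows by continuity.

The claim therefore holds whenever all active $a_j$ are equal.

*Step 2: a smoothed extremal problem.* Fix $\varepsilon>0$ and an independent standard normal $Z_0$. Put

$$
z=-1-\sqrt\varepsilon,\qquad \tau=P(Z_0\le-\varepsilon^{-1/2}),\qquad G=P(X+\varepsilon Z_0\le z).
$$

We regard $G$ as a function of $(a_j,s_j)_{j\le l}$. By Step 1, $G\le1/2+\tau$ when all active $a_j$ are equal. We claim that this bound holds everywhere.

Suppose not, and take a maximizing sequence. Suppose that $\operatorname{Var}X=\sum_j(2a_j^2+4s_j)$ is unbounded along it. Then along a subsequence, the coefficients of $X/\sqrt{\operatorname{Var}X}$ converge to those of a centered concave polynomial of variance one. That polynomial has no atoms, so the limit of $G$ is at most $1/2$ by Step 1, a contradiction. The sequence is thus bounded, and $G$ attains its maximum.

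*Step 3: conditions at the maximizer.* The characteristic function of $X+\varepsilon Z_0$ is

$$
\phi(t)=e^{-\varepsilon^2t^2/2}\prod_j(1-2ia_jt)^{-1/2}\exp\Big(-ia_jt-\frac{2s_jt^2}{1-2ia_jt}\Big).
$$

Let $f_c$ be the density with characteristic function $\phi(t)/(1-2ict)$. We have $\partial\phi/\partial s_j=-2t^2\phi/(1-2ia_jt)$. At $s_j=0$, the derivative $\partial\phi/\partial a_j$ is $a_j$ times the same expression. The Gaussian factor allows differentiation under the inversion integral, so

$$
\frac{\partial G}{\partial s_j}=2f'_{a_j}(z),\qquad \frac{\partial G}{\partial a_j}\Big|_{s_j=0}=2a_jf'_{a_j}(z).
$$

If $s_j>0$, maximality gives $f'_{a_j}(z)=0$. If $s_j=0$ and $a_j\ne0$, we may increase $s_j$, which gives $f'_{a_j}(z)\le0$. We may also move $a_j$ toward zero, which gives $f'_{a_j}(z)\ge0$. Hence $f'_{a_j}(z)=0$ for every active $j$.

*Step 4: contradiction.* Let $c_1,\dots,c_k$ be the distinct values of the active $a_j$. Since $G>1/2+\tau$, we have $k\ge2$. Let $g$ be the density with characteristic function $\phi(t)/\prod_r(1-2ic_rt)$.

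The functions $1/(1-2c_rv)$ of $v$ are linearly independent. So the $k$ polynomials $\prod_{r'\ne r}(1-2c_{r'}v)$ span all polynomials of degree at most $k-1$, including $1$ and $v$. Both $g$ and $g'$ are therefore linear combinations of the $f_{c_r}$. Step 3 gives

$$
g'(z)=g''(z)=0 .
$$

On the other hand, $g$ is the density of $Y+\varepsilon Z_0$, where $Y$ is $X$ plus independent variables $c_r\chi^2_2$, one for each $r$. Group the terms of $Y$ by the value $c_r$. Up to a constant, each group is a scaled noncentral chi-square with at least three degrees of freedom, or is normal if $c_r=0$.

Convolution preserves log-concavity, so $Y$ has a continuous log-concave density $h$. Let $y_0$ be a mode of $h$, and let $\varphi_\varepsilon$ be the density of $\varepsilon Z_0$. Differentiating $g'(z)=\int\varphi_\varepsilon(z-y)\,dh(y)$ gives

$$
\varepsilon^2g''(z)+(z-y_0)g'(z)=\int(y-y_0)\,\varphi_\varepsilon(z-y)\,dh(y)<0,
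$$

because $h$ increases to the left of $y_0$ and decreases to the right. This is a contradiction.

Thus $G\le1/2+\tau$ everywhere. Letting $\varepsilon\to0$ gives $P(X<-1)\le1/2$.

For sharpness, let $c<1$ and take $A=\operatorname{diag}(1,-t)$ with $0<t<1-c$. By Lemma 2 below, $P(Q\ge0)<1/2$ when $w$ is a large multiple of the first coordinate vector. Since $EQ-c>0$, it follows that $P(Q\ge EQ-c)<1/2$. ∎

## Appendix B: Criterion for Robustness

**Lemma 2 (Large Linear Terms).** *For any symmetric $A\ne0$, and $\psi$ as in (2),*

$$
\|w\|\Big(\psi(w)-\frac12\Big)-\frac1{\sqrt{2\pi}}\Big(\operatorname{tr}A-\frac{w^\top Aw}{\|w\|^2}\Big)\to0\qquad\text{as }\|w\|\to\infty .
$$

**Proof.** Put $q=Z^\top AZ$. The symmetry $Z\mapsto-Z$ gives

$$
2\psi(w)-1=E\big[\operatorname{sgn}(q)\,\mathbf 1\{|w^\top Z|<|q|\}\big].
$$

It suffices to consider sequences along which $e=w/\|w\|$ converges. Write $Z=\zeta e+(I-ee^\top)Z'$, where $\zeta\sim N(0,1)$ and $Z'\sim N(0,I)$ are independent.

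The event $|\zeta|\ge\|w\|/(2\|A\|)$ has probability $o(1/\|w\|)$. Outside it, the indicator vanishes unless $\|w\||\zeta|\le2\|A\|\|Z'\|^2$. Substituting $s=\|w\|\zeta$ and using dominated convergence gives

$$
\|w\|\{2\psi(w)-1\}\to\frac1{\sqrt{2\pi}}\,E\int\operatorname{sgn}(q_0)\mathbf 1\{|s|<|q_0|\}\,ds=\frac{2Eq_0}{\sqrt{2\pi}} .
$$

Here $q_0$ is the value of $q$ at $\zeta=0$ and the limiting $e$, so $Eq_0=\operatorname{tr}A-e^\top Ae$. ∎

**Proof of Theorem 1.** For $w=T^{1/2}u$, the definition of $A$ gives

$$
\operatorname{tr}A-\frac{w^\top Aw}{\|w\|^2}=\kappa(u). \tag{6}
$$

In (2), take $b=Bu$. The event $\|W\|>B$ has probability $o(1/B)$. Outside it, the argument of $\psi$ has norm at least a constant times $B$, so $B|\psi-1/2|$ is bounded by Lemma 2. That argument, divided by $B$, tends to $-\sqrt2\,T^{1/2}u$. Lemma 2, (6) and dominated convergence give (3).

Suppose that (4) holds. By (6), $A\preceq(\operatorname{tr}A)I$. The polynomial in (2) has no atoms, so Lemma 1 with $a=\operatorname{tr}A$ gives $\psi\ge1/2$ everywhere.

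The inequality is strict somewhere. If $l=1$, then $\psi(0)=1$. If $l\ge2$, the smallest eigenvalue of $A$ is at most $\operatorname{tr}A/l<\operatorname{tr}A$, and Lemma 2 applies along its eigenvector. Since $\psi$ is continuous and $W$ has a positive density, $D_{rs}(b)>1/2$ for every $b$.

If (4) fails, then (3) gives a shift with $D_{rs}(b)<1/2$. The set of such shifts is open by continuity.

Finally, apply Lemma 3 below with $p_1=p_2=1$. For fixed $b$, the power tends to one if $D_{rs}(b)>1/2$, and to zero if $D_{rs}(b)<1/2$. ∎

## Appendix C: Power of the Rank Sum Test

Write $b=Bu$ with $u$ a unit vector. Put $\xi_i=u^\top x_i$ and $\eta_i=u^\top y_i$. Let $x_i'$ and $y_i'$ be the projections of $x_i$ and $y_i$ orthogonal to $u$. Then

$$
\|x_i-y_j-b\|^2-\|x_i-y_k-b\|^2=(\eta_j-\eta_k)(2B+\eta_j+\eta_k-2\xi_i)+\Delta_{ijk}, \tag{7}
$$

where $\Delta_{ijk}=\|x_i'-y_j'\|^2-\|x_i'-y_k'\|^2$.

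Let $\bar r_j$ be the rank of $\eta_j$ among $\eta_1,\dots,\eta_n$. For $j\ne k$, let $I_{ijk}=I_{ikj}$ indicate that row $i$ of $(r_{ij})$ and the vector $\bar r$ order $j$ and $k$ differently. Then $\bar r_j-r_{ij}=\sum_{k\ne j}\operatorname{sgn}(\eta_j-\eta_k)I_{ijk}$. Consequently,

$$
S:=n(n-1)\Big(\hat D_{rs}-\frac12\Big)=\sum_i(\bar r_i-r_{ii})=\sum_{i\ne k}\operatorname{sgn}(\eta_i-\eta_k)I_{iik}. \tag{8}
$$

Below, $C$ and $c$ denote positive constants that may change from line to line. They are universal in Appendices C and D.

**Lemma 3 (Power from Two Moments).** *Suppose that $EI_{ijk}\le p_1$ and $EI_{ijk}I_{i'jk'}\le p_2$ for all $i,i'$ and all distinct $j,k,k'$. Put*

$$
v=\frac{n^2p_1+n^3p_2}{(ES)^2}.
$$

*If $ES>0$, the power of the rank sum test is at least $1-Cv/\alpha$. If $ES<0$, it is at most $Cv/(1-\alpha)$.*

**Proof.** The terms of the last sum in (8) have a common mean, and terms with disjoint indices are independent. Hence $\operatorname{Var}S\le C(n^2p_1+n^3p_2)$.

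Given the data, the permuted statistic $S^\pi=\sum_i(\bar r_{\pi(i)}-r_{i\pi(i)})$ has mean zero. Its variance $\sigma_\pi^2$ is $(n-1)^{-1}$ times the sum of squares of the doubly centered array [7]. Centering does not increase a sum of squares, so

$$
E\sigma_\pi^2\le\frac1{n-1}\sum_{i,j}E(\bar r_j-r_{ij})^2\le C(n^2p_1+n^3p_2).
$$

With probability at least $1-Cv$, the variable $S$ has the sign of $ES$ and $|S|\ge|ES|/2$. By Chebyshev's inequality, the P-value is at most $\sigma_\pi^2/S^2$ when $S>0$, and at least $1-\sigma_\pi^2/S^2$ when $S<0$. Markov's inequality for $\sigma_\pi^2$ finishes the proof. ∎

**Lemma 4 (Probability of Reversals).** *In the isotropic model with $l\ge2$ and $0\le\lambda<1$, one may take $p_1=Cp$ and $p_2=Cp^2$, where $p=\min\{1,(1+\theta)/\beta\}$.*

**Proof.** We may assume $p<1$, so that $B=\beta\sqrt l$. Except with probability $C/B^2\le Cp^2$, all the $\xi$'s and $\eta$'s involved are at most $B/4$ in absolute value. The second factor in (7) is then at least $B$. Thus $I_{ijk}=1$ forces $|\eta_j-\eta_k|\le|\Delta_{ijk}|/B$.

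Given $\eta_j$ and all primed vectors, $\eta_k$ and $\eta_{k'}$ are independent standard normals. Therefore

$$
EI_{ijk}\le Cp^2+\frac{E|\Delta_{ijk}|}B,\qquad EI_{ijk}I_{i'jk'}\le Cp^2+\frac{E|\Delta_{ijk}\Delta_{i'jk'}|}{B^2}.
$$

Each $\Delta_{ijk}$ is a sum of $l-1$ independent terms of bounded variance and of mean $0$ or $\pm2\lambda$. Hence $E\Delta_{ijk}^2\le Cl(1+\theta^2)$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Proof of Theorem 2(a).** Here $T=I$ and $A=\lambda I$. By symmetry and rotation invariance,

$$
2\psi(w)-1=P\big(|w^\top Z|<\lambda\|Z\|^2\big)\ge P\big(\|w\||Z_1|<\lambda\chi^2_{l-1}\big), \tag{9}
$$

where $Z_1$ and $\chi^2_{l-1}$ are independent.

Since $l\ge2$, the Paley–Zygmund inequality gives $P(\chi^2_{l-1}\ge l/4)\ge c$. Also, $E\|W-\sqrt2\,b\|^2\le3l+2B^2\le5l\beta^2$, so $\|W-\sqrt2\,b\|\le\beta\sqrt{10l}$ with probability at least $1/2$. By (2) and (9),

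$$
ES\ge cn^2\min(1,\theta/\beta). \tag{10}
$$

If $\theta\ge\beta$, then $v\le C/n$. Otherwise, Lemma 4 and (10) give

$$
v\le C\Big\{\frac{\beta(1+\theta)}{n^2\theta^2}+\frac{(1+\theta)^2}{n\theta^2}\Big\}\le C\Big(\frac1M+\frac1n\Big).
$$

Now apply Lemma 3. ∎

## Appendix D: Lower Bound for Row Rank Tests

**Proof of Theorem 2(b).** Let $\mathrm{TV}$ be the total variation distance between the laws of $(r_{ij})$ at ICC $\lambda$ and at ICC $0$. We show that $\mathrm{TV}\le C(\sqrt{M\log n}+1/n)$. We may assume $n\ge8$. Put $m=n^2/\beta$.

*Case 1: $m\log n\ge n$.* Here $M\log n\ge\min(n\theta^2,n\theta)$, so the bound is trivial unless $n\theta^2<1$. In that case $\lambda^2\le1/2$, and the Kullback–Leibler divergence between the laws of the raw data is

$$
-\frac{nl}2\log(1-\lambda^2)\le n\theta^2. \tag{11}
$$

Pinsker's inequality gives the claim.

In the remaining two cases $m\log n<n$, so $B=\beta\sqrt l>n\log n$. Put

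$$
L=2\sqrt{\log n}\le B/4,\qquad H=C_0\sqrt l\,(\theta+\log n).
$$

Let $\mathcal E$ be the event that all $|\xi_i|$ and $|\eta_i|$ are at most $L$, and all $|\Delta_{ijk}|$ are at most $H$. The summands of $\Delta_{ijk}$ are uniformly subexponential, and $|E\Delta_{ijk}|\le2\theta\sqrt l$. For a large universal $C_0$, Bernstein's inequality and a union bound give $P(\mathcal E^c)\le C/n$ under both hypotheses.

Call a pair $\{j,k\}$ *close* if $|\eta_j-\eta_k|\le H/B$. By (7), on $\mathcal E$ every row orders every pair that is not close as $\bar r$ does. Under both hypotheses,

$$
E\,\#\{\text{close pairs}\}\le\frac{n^2H}B=C_0\,m(\theta+\log n). \tag{12}
$$

*Case 2: $m\log n<n$ and $\theta\ge1/2$.* Here $M\ge m\theta/2$. By (12), all rows equal $\bar r$ except with probability $C(M\log n+1/n)$. The law of $\bar r$ is uniform under both hypotheses. The claim follows because $\min(1,t)\le\sqrt t$.

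*Case 3: $m\log n<n$ and $\theta<1/2$.* Here $M=m\theta^2$. We reveal part of the data in three stages.

1. Reveal every $\eta_i$ and every $x_i'$.
2. Reveal $y_j'$ whenever $j$ belongs to a close pair.
3. Reveal $\xi_i$ whenever some close pair $\{j,k\}$ satisfies

$$
|\eta_j|,|\eta_k|\le L,\qquad\big|(\eta_j-\eta_k)(2B+\eta_j+\eta_k)+\Delta_{ijk}\big|\le 2LH/B. \tag{13}
$$

The variables revealed at each stage are selected using earlier stages only.

On $\mathcal E$, the revealed data determine $(r_{ij})$. Only close pairs need to be checked. For such a pair, the only term of (7) that may be unknown is $-2\xi_i(\eta_j-\eta_k)$. Its absolute value is at most $2LH/B$, so it cannot change the sign of (7) unless (13) holds. In that case $\xi_i$ is revealed.

We now bound the divergence between the two laws of the revealed data by the chain rule.

The first stage has the same law under both hypotheses. Given that stage, the remaining scalar coordinates are independent. Each has law $N(\lambda t,1-\lambda^2)$, where $t$ is the same coordinate of the same subject in the other session. Since $\lambda^2\le1/2$,

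$$
\mathrm{KL}\big(N(\lambda t,1-\lambda^2)\,\|\,N(0,1)\big)\le\lambda^2(1+t^2).
$$

The close pairs are independent of the vectors $x_j'$. By (12), the second stage contributes at most $C\lambda^2l\,m\log n=CM\log n$.

For the third stage, fix $i,j,k$. Condition on all primed vectors and on all $\eta$'s except $\eta_j$. The expression in (13) has derivative $2B+2\eta_j\ge B$ in $\eta_j$ on $[-L,L]$. So (13) confines $\eta_j$ to an interval of length at most $4LH/B^2$. The function $(1+t^2)e^{-t^2/2}$ is bounded, so whether or not $i=j$,

$$
E\big[(1+\eta_i^2)\,\mathbf 1\{(13)\text{ holds}\}\big]\le CLH/B^2 .
$$

Summing over triples, the third stage contributes at most

$$
C\lambda^2\cdot\frac{n^2H}B\cdot\frac{nL}B\le CM\log n .
$$

Pinsker's inequality and the bound on $P(\mathcal E^c)$ complete the proof. ∎

## Appendix E: Largest Tolerable Shift

In this appendix, constants may depend on the fixed covariances.

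**Proof of Theorem 3(a).** The density of $(x_i,y_i)$ is at most a constant times that of $N(0,\sigma^2I_{2l})$, for a suitable $\sigma$. The moments in Lemma 3 involve at most five subjects. After rescaling, Lemma 4 with $\lambda=0$ therefore gives $p_1\le C/B_n$ and $p_2\le C/B_n^2$.

By (3), for large $n$ the mean $ES$ has the sign of $\kappa(u)$, and $|ES|\ge cn^2/B_n$. Hence $v\le C(B_n/n^2+1/n)\to0$, and Lemma 3 applies.

For two sessions, $\hat D$ is the average of four proportions. Two are $\hat D_{rs}$ and its counterpart with the sessions exchanged. The other two record how often a subject's inter-session distance is smaller than a within-session distance.

If $B_n/\sqrt{\log n}\to\infty$, then with probability tending to one, every inter-session distance exceeds every within-session distance. The last two proportions then vanish under every relabeling. The test is then based on $S+S'$, where $S'$ is $S$ with the sessions exchanged. Since $D_{rs}(-b)=D_{rs}(b)$, we have $ES'=ES$. The two variance bounds in the proof of Lemma 3 hold for $S'$, and hence for $S+S'$ up to a constant. The same proof applies. ∎

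**Proof of Theorem 3(b).** Take $u=1$ and write $B=B_n$. By (7), $I_{ijk}=\mathbf 1\{2x_i-y_j-y_k>2B\}$.

The variable $2x_i-y_j-y_k$ has variance at most $6$. Its sum with $2x_{i'}-y_j-y_{k'}$ has variance at most $22$. Gaussian tail bounds therefore allow

$$
p_1=e^{-B^2/3},\qquad p_2=e^{-4B^2/11}.
$$

Under the hypothesis, $e^{B^2/33}\le n$ for large $n$, so $n^2p_1\le n^3p_2$.

With $U$ and $V$ as in Section 3.1, (8) gives $ES=n(n-1)E[\operatorname{sgn}(U)\mathbf 1\{V>\sqrt2B\}]$. Here $V\sim N(0,3-2\lambda)$, and $E[\operatorname{sgn}U\mid V=t]$ is positive and increasing for $t>0$. Since $B=O(\sqrt{\log n})$,

$$
ES\ge cn^2P(V>\sqrt2B+1)\ge n^{2-o(1)}e^{-B^2/(3-2\lambda)} .
$$

It follows that

$$
v\le n^{-1+o(1)}\exp\Big\{\frac{10+8\lambda}{11(3-2\lambda)}B^2\Big\}\to0,
$$

and Lemma 3 gives consistency. ∎

**Proof of Theorem 3(c).** Compare the model with the null model that has the same $T$ and the same shift. Under both, $\bar r$ is uniformly distributed. It suffices to show that, under both, all rows equal $\bar r$ with probability tending to one.

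Let $l=1$. With probability tending to one, all $|x_i|$ and $|y_i|$ are below $\sqrt{2\log n}\le B_n/2$. Then every $I_{ijk}$ vanishes.

Let $l\ge2$. With probability tending to one, all $\|x_i\|$ and $\|y_i\|$ are at most $C\sqrt{\log n}$. By (7), $I_{ijk}=1$ then requires $|\eta_j-\eta_k|\le C\log n/B_n$. The probability that such a pair exists is at most $Cn^2\log n/B_n$, which tends to zero. ∎
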